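\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Integer points of symmetric semi-algebraic sets and the degree principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A non-empty semi-algebraic set described in terms of a few power sums $p_j$, $j\in J$, contains a point with few distinct coordinates. This is Riener's sparse version of Timofte's degree principle. We determine, for every $J$, whether the same holds for integer points. For sets with an integer point of height $H$, the number of distinct coordinates that one has to allow is bounded, of order $\log\log H$, or between two powers of $\log H$ with exponents in $(0,1)$, according to an explicit condition on $J$. The exponents tend to $1$ with $\max J$, even for two power sums. For rational points the number is always bounded.
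\end{abstract}
\maketitle

\section{Introduction}

A semi-algebraic set $S\subset\R^n$ described by symmetric polynomials can often be understood from its most symmetric points. Let $\pi(x)$ be the number of distinct coordinates of $x$, and let $A_r:=\{x\in\R^n:\pi(x)\le r\}$. By Timofte's \emph{degree principle} \cite{T,R12}, a non-empty set described in degree at most $k$, where $k\geq2$, meets $A_k$. By his \emph{half-degree principle}, non-negativity of one symmetric polynomial of degree $k$ can be tested on $A_{\max\{2,\lfloor k/2\rfloor\}}$. Riener \cite{R16} showed that sparsity can take the place of the degree. If the description of $S\ne\emptyset$ only involves the power sums $p_j=X_1^j+\dots+X_n^j$ with $j$ in a set $J$ of cardinality $d$, then $S$ meets $A_{2d+1}$. Later, Riener and Schabert \cite{RS} treated sparsity in the elementary symmetric polynomials, and the geometry of power sum maps was studied in \cite{ABDR}.

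These results concern real points, and their proofs move points continuously. In this article we ask: \emph{if $S$ contains an integer point, does it contain an integer point with few distinct coordinates?} A positive answer reduces a symmetric Diophantine system in $n$ unknowns to polynomially many systems in a bounded number of unknowns.

We have not found this question in the literature, but two lines of work are close to it. The first is the integer Carath\'eodory theorem of Eisenbrand and Shmonin \cite{ES}, refined in \cite{ADOO,AADO}. If $S$ contains an integer point of height $H$, this theorem, applied to the vectors $(1,(t^j)_{j\in J})$ with $|t|\le H$, gives one with $O(\log H)$ distinct coordinates. This is the best earlier bound that we know for general $J$. The second is Waring's problem for several powers at once, solved by Kamke \cite{K}; see also \cite{LN,Hu}. It represents the lattice points of a certain open region with boundedly many summands. Outside such regions the number of summands is in general unbounded \cite[Proposition 4]{Hu}, which says nothing about the number of \emph{distinct} summands.

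The answer depends on the parities and the order of the exponents. For $J=\{3,5\}$ boundedly many distinct coordinates suffice, for $J=\{2,5\}$ one needs about $\log\log H$, and for $J=\{2,4\}$ one needs a power of $\log H$. In the following sections we show that every $J$ behaves in one of these three ways. In particular the bound $O(\log H)$ can always be improved by a power of $\log H$, but by no power independent of $J$, even if $|J|=2$.

\section{The degree principle for integer and rational points}

Throughout, $J=\{j_1<\dots<j_d\}$ is a set of positive integers, $k:=j_d$, and $[k]:=\{1,\dots,k\}$. We apply $p_J:=(p_j)_{j\in J}$ to vectors of any length. The \emph{height} of a vector is $|x|:=\max_i|x_i|$. We write $(x,y)$ for concatenation, and $c+x$ for the result of adding $c$ to every coordinate. Implied constants may depend on $J$, but not on $n$ or $H$, and $H$ is assumed to be large.

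Two vectors of the same length are \emph{$J$-equivalent} if $p_J$ takes the same value on them. Note that $[k]$-equivalence is preserved by the maps $x\mapsto c\pm x$. Following \cite{R16}, we call a semi-algebraic set \emph{$J$-sparse} if it is described by polynomials of the form $g(p_{j_1},\dots,p_{j_d})$.

\begin{definition}
Let $\kappa_J(H)$ be the least $r$ such that, for all $n$, every $J$-sparse set $S\subset\R^n$ with an integer point of height at most $H$ satisfies $S\cap A_r\cap\Z^n\neq\emptyset$.
\end{definition}

Every $J$-sparse set is a union of fibers of $p_J$, and the fibers are $J$-sparse. So $\kappa_J(H)$ is the least $r$ such that every integer vector of height at most $H$ is $J$-equivalent to an integer vector $y$ with $\pi(y)\le r$. The height of $y$ is not restricted. Clearly $\kappa_J(H)$ is monotone in $H$ and in $J$.

\begin{thm}\label{thm:main}
Let $J$ be a finite non-empty set of positive integers and $k=\max J$.
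\begin{enumerate}
\item If all elements of $J$ are odd, or $|J|=1$, or $J=\{1,2\}$, then $\kappa_J$ is bounded.
\item If $|J|\ge2$ and $\min J$ is the only even element of $J$, or if $J=\{1,2,3\}$, then
$$\log\log H\ll\kappa_J(H)\ll\log\log H.$$
\item In all other cases $k\ge4$ and
$$(\log H)^{\alpha_k}\ll\kappa_J(H)\ll(\log H)^{\beta_k},$$
where $\frac1{13}\le\alpha_k\le\beta_k<1$ depend only on $k$, and $\alpha_k=1-O\big(\frac{\log\log k}{\log k}\big)$ with an absolute implied constant.
\end{enumerate}
\end{thm}

Part (1) is close to classical results of Waring type, and the main content lies in (2) and (3). Taking $J=[k]$ we obtain:

\begin{cor}[Integer degree principle]
For sets described by symmetric polynomials of degree at most $k$, the number of distinct coordinates needed to find an integer point is bounded if $k\le2$, has order $\log\log H$ if $k=3$, and lies between constant multiples of $(\log H)^{\alpha_k}$ and $(\log H)^{\beta_k}$ if $k\ge4$.
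\end{cor}

The growth disappears if denominators are allowed.

\begin{thm}[Rational degree principle]\label{thm:Q}
For every $J$ there is an $r$ such that every $J$-sparse set $S\subset\R^n$ with a rational point has a rational point in $A_r$.
\end{thm}

Our upper bounds rely on two known results. The first is the real degree principle \cite{T,R12,R16}: for $k\ge2$, every real vector is $[k]$-equivalent to a point of $A_k$. The second is Kamke's key theorem \cite{K}, restated in \cite[Section 2]{Hu}.

\begin{prop}[Kamke]\label{prop:K}
For every $k$ there are positive integers $s,a$, a vector $\omega\in\Q^s$ and $\rho,Y_0>0$ with the following property. If $Y\ge Y_0$ and $b\in a\Z^k$ satisfies $|b_j-p_j(Y\omega)|\le\rho Y^j$ for all $j\in[k]$, then $b=p_{[k]}(w)$ for some $w\in\Z^s$.
\end{prop}

This is trivial for $k=1$. For $k\geq 2$, Kamke represents all $b\in a\Z^k$ with $b_1$ large and $i_jb_1^j<b_j<I_jb_1^j$ for $2\le j\le k$, where $0<i_j<I_j$ are constants. To get the form above, choose a closed cube with rational center $\beta$ and radius $\rho$ on which $b_1>0$ and these inequalities hold. Then represent $(Y^j\beta_j)_j$ by some $w$, for a large and sufficiently divisible $Y$, and put $\omega:=w/Y$.

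\begin{proof}[Proof of Theorem \ref{thm:Q}]
We may assume $J=[k]$ with $k\ge2$. Let $x\in\Q^n$ with $\pi(x)\ge k+ks$. After a permutation, $x=(\xi,\tau)$, where $\xi$ consists of $k$ distinct numbers. Replace $\tau$ by an equivalent real vector with at most $k$ distinct coordinates. One of its values, $\theta$, occurs at least $s$ times. Replace $s$ copies of $\theta$ by $\theta'+Y\omega$, with $\theta'\in\Q$ close to $\theta$ and $Y>0$ small. Since $p_J$ is a local diffeomorphism at $\xi$, we can restore the value of $p_J$ by moving $\xi$.

After translating everything by $-\theta'$, we have $p_J(x)=p_J(z,Y\omega)$ with $z\in\R^{n-s}$ and $\pi(z)\le2k$. Choose a rational $z'$ with $\pi(z')\le 2k$, so close to $z$ that $b:=p_J(x)-p_J(z')$ satisfies $|b_j-p_j(Y\omega)|\le\rho Y^j$. For a large and sufficiently divisible $N$, Proposition \ref{prop:K} gives $w\in\Z^s$ with $p_j(w)=N^jb_j$. Then $(z',w/N)$ is equivalent to $x$ and has at most $2k+s$ distinct coordinates.
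\end{proof}

For integer points we use a quantitative version of the last step. Let $\Lambda_J\subset\Z^J$ be the group generated by the vectors $(t^j)_{j\in J}$, $t\in\Z$. From now on we append $a^2$ zeros to $\omega$ and let $s$ denote its new length.

\begin{lemma}\label{le:round}
For every $m$ there is a constant $C_m$ with the following property. Let $X\ge1$, $Y\ge C_mX^{1-1/k}$ and $z\in\R^m$ with $|z|\le X$. If $b:=p_J(z,Y\omega)$ lies in $\Lambda_J$, then $b=p_J(y)$ for some $y\in\Z^{m+s}$.
\end{lemma}

\begin{proof}
Round $z$ to $z'\in\Z^m$. Modulo $a$, every element of $\Lambda_J$ equals $p_J(v)$ for some $v\in\{0,\dots,a-1\}^{a^2}$, since no residue has to be used more than $a-1$ times. So we can choose $v$ with $b':=b-p_J(z',v)\in a\Z^J$. For $j\in[k]\setminus J$ let $b'_j$ be a multiple of $a$ nearest to $p_j(Y\omega)$. Then $b'_j-p_j(Y\omega)=O_m(X^{j-1})$ for all $j\le k$, whereas $Y^j\ge C_m^jX^{j-1}$. For large $C_m$, Proposition \ref{prop:K} gives $b'=p_{[k]}(w)$, and we take $y:=(z',v,w)$.
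\end{proof}

To find the real vector $z$ we will twice use the following observation.

\begin{lemma}\label{le:ode}
Let $\Phi:\R^m\to\R^m$ be smooth and $c\in\R^m$. If $D\Phi(u)$ is invertible and $|D\Phi(u)^{-1}c|<\delta$ whenever $|u|\le\delta$, then $\Phi(u)=\Phi(0)+c$ for some $u$ with $|u|\le\delta$.
\end{lemma}

\begin{proof}
The solution of $\dot u=D\Phi(u)^{-1}c$, $u(0)=0$, stays in the cube until time $1$.
\end{proof}

\section{Bounded and doubly logarithmic growth}

Parts (1) and (2) of Theorem \ref{thm:main} need three lemmas. The first will handle vectors without a dominant coordinate, the second handles rapidly decreasing vectors, and the third gives the lower bound.

\begin{lemma}\label{le:flat}
Put $m_0:=2d+s$. There is an $\varepsilon>0$ such that $b\in\Lambda_J$ lies in $p_J(\Z^{m_0})$ in each of the following cases:
\begin{enumerate}
\item all elements of $J$ are odd;
\item $e$ is the only even element of $J$, $b_e\ge1/\varepsilon$, and $|b_j|\le\varepsilon b_e^{j/e}$ for all odd $j\in J$.
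\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^0:=(u,-u)$, where $u\in(0,1)^d$ has distinct coordinates, and in case (2) arrange that $p_e(z^0)=1$. The odd power sums vanish at $z^0$. By Descartes' rule of signs the Jacobian of $p_J$ has rank $d$ there, so $p_J([-1,1]^{2d})$ contains a neighborhood of $p_J(z^0)$.

In case (1) let $X$ be large in terms of $b$. In case (2) let $\varepsilon$ be small and $X:=b_e^{1/e}$. Put $Y:=C_{2d}X^{1-1/k}$. The vector $\big((b_j-p_j(Y\omega))/X^j\big)_{j\in J}$ then lies in this neighborhood. Hence $b=p_J(z,Y\omega)$ with $z\in\R^{2d}$, $|z|\le X$, and Lemma \ref{le:round} applies.
\end{proof}

\begin{lemma}\label{le:steep}
Let $x$ be an integer vector with $|x|\le H$. Suppose that its coordinates are divided into groups $G_1,G_2,\dots$ of size at most $K$, whose heights satisfy $|G_{i+1}|\le|G_i|/2$. Then $p_J(x)=p_J(y)$ for an integer vector $y$ of length $O_K(\log\log H)$.
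\end{lemma}

\begin{proof}
The groups of bounded height contain boundedly many non-zero coordinates. The remaining heights are covered by $O(\log\log H)$ intervals $(X^{1-1/(2k)},X]$ with $X$ large. So it suffices to find $y$ of bounded length when all heights lie in one such interval.

Let $g$ be a large integer depending on $J$ and $K$. We may assume that there are more than $dg$ groups. For $1\le i\le d$ let $\xi_i$ be a coordinate of largest absolute value in $G_{(d-i)g+1}$, so that $|\xi_{i+1}|\ge2^g|\xi_i|$. Let $x'$ consist of the groups $G_i$ with $i>dg$, and put
$$Y:=C_d(3X)^{1-1/k},\qquad c:=p_J(x')-p_J(Y\omega).$$
Since $Y/|\xi_1|\ll X^{-1/(2k)}$, we have $|c_j|\le3K2^{-g}|\xi_1|^j$ for large $X$.

Consider $\Phi(u):=p_J(\xi_1\exp u_1,\dots,\xi_d\exp u_d)$ for $|u|\le1$, and let $\Pi:=\prod_i|\xi_i|^{j_i}$. In the Leibniz expansion of $\det D\Phi(u)$ the diagonal term has absolute value $\gg\Pi$. By the rearrangement inequality all other terms are $O(2^{-g}\Pi)$. If one column is replaced by $c$, then all terms are $O(K2^{-g}\Pi)$. These constants do not depend on $g$, so Cramer's rule gives $|D\Phi(u)^{-1}c|<1$ for large $g$.

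By Lemma \ref{le:ode} there is $z\in\R^d$ with $|z|\le3X$ and $p_J(z,Y\omega)=p_J(\xi,x')$. By Lemma \ref{le:round} we can replace $(\xi,x')$ by $d+s$ integers. At most $dgK$ other coordinates remain.
\end{proof}

\begin{lemma}\label{le:syl}
Let $e\geq 2$ be even and $j>e$. Define $x\in\Z^n$ by $x_1:=1$ and $x_{i+1}:=x_i^e+x_i$. If $y\in\Z^n$ satisfies $p_e(y)=p_e(x)$ and $\sum_i|y_i|^j\ge p_j(x)$, then $(|y_1|,\dots,|y_n|)$ is a permutation of $x$.
\end{lemma}

\begin{proof}
Let $X:=x_n$. The sum $p_e(x)$ telescopes to $X^e+X-1<(X+1)^e$, so $|y|\le X$. If $|y|\le X-1$, then
$$\sum_i|y_i|^j\le X^{j-e-1}(X-1)(X^e+X-1)<X^j,$$
contrary to the hypothesis. So some $|y_i|$ equals $X$. Remove it and use induction on $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (1) and (2)]
Suppose that $p_J(x)=p_J(y)$ with $x\in\Z^n$ and $y\in\Z^m$. Then $x$ is $J$-equivalent to an integer vector with at most $m+1$ distinct coordinates: pad $y$ with zeros if $m\le n$, and take $x$ itself otherwise. We apply Lemmas \ref{le:flat} and \ref{le:steep} in this way.

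$(1)$ If all exponents are odd, Lemma \ref{le:flat} applies. If $J=\{e\}$ with $e$ even, then either Lemma \ref{le:flat} applies or $|x|$ is bounded.

Now let $J$ be $\{1,2\}$ or $\{1,2,3\}$. After a map $x\mapsto c\pm x$ with $c\in\Z$ we have $0\le p_1(x)\le n/2$. Put
\begin{equation}\label{eq:b}
b_j:=\sum_i(x_i^j-x_i)\qquad(j\in J).
\end{equation}
Then $b\in\Lambda_J$, $b_1=0$, and the summands of $b_2$ are non-negative. Suppose that Lemma \ref{le:flat} applies to $b$. Then either $n<2m_0$, or $x$ is equivalent to a vector made of $m_0$ integers, $p_1(x)$ ones, and zeros. In both cases $2m_0$ distinct coordinates suffice. For $J=\{1,2\}$ the lemma applies unless $b_2<1/\varepsilon$, and then $|x|$ is bounded.

$(2)$ Here $J$ contains an even $e$ and some $j>e$. The vector of Lemma \ref{le:syl} has $\log\log|x|=O(n)$, and all integer vectors equivalent to it have $n$ distinct coordinates. This is the lower bound. For the upper bound, let $K$ be a large constant.

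Suppose first that $e=\min J$ is the only even element. Sort the coordinates by decreasing absolute value and cut them into groups of size $K$, the last one possibly smaller. Let $m$ be the first index with $|G_{m+1}|>|G_m|/2$. Lemma \ref{le:steep} handles $G_1,\dots,G_{m-1}$, or all of $x$ if there is no such $m$. Let $x'$ consist of the remaining groups and put $M:=|G_m|\geq1$. Then $p_e(x')\ge K(M/2)^e$, and for $j>e$
$$|p_j(x')|\le M^{j-e}p_e(x')\le(2K^{-1/e})^{j-e}\,p_e(x')^{j/e}.$$
So Lemma \ref{le:flat} handles $x'$.

Finally let $J=\{1,2,3\}$. Translate $x$ so that a median coordinate is $0$; this at most doubles the height. Let $G_1$ consist of the $K$ largest and the $K$ smallest coordinates, form $G_2$ from the rest in the same way, and so on. Define $m$, $M$ and $x'$ as before. Again only $x'$ remains to be treated, and we may assume $M\ge3$.

The $K$ upper coordinates of $G_m$ are non-negative, the $K$ lower ones are non-positive, and $G_{m+1}$ lies between them. Hence $x'$ contains $K$ disjoint pairs $t,t'$ with $|t-t'|>M/2$. Normalize $x'$ as in (1), after which $|x'|\le2M$, and form $b$ from $x'$ by \eqref{eq:b}. Each pair contributes $(t-\frac12)^2+(t'-\frac12)^2-\frac12\ge M^2/16$ to $b_2$. Therefore
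$$b_2\ge KM^2/16\quad\text{and}\quad|b_3|\le(2M+1)b_2\le12K^{-1/2}b_2^{3/2}.$$
Lemma \ref{le:flat} applies to $b$, so $x'$ is equivalent to an integer vector with at most $2m_0$ distinct coordinates.
\end{proof}

\section{Improving the logarithmic bound}

The upper bound in Theorem \ref{thm:main} (3) follows from the next statement and monotonicity in $J$.

\begin{thm}\label{thm:upper}
For every $k\ge2$ there is a $\beta_k<1$ with $\kappa_{[k]}(H)\ll(\log H)^{\beta_k}$.
\end{thm}

As in \cite{R16}, we take an extreme point of the next power sum on a fiber. Over $\R$ this forces the coordinates to take few values. Over $\Z$ it forces them into few clusters at every scale, by the following lemma.

\begin{lemma}\label{le:sep}
There are $B$, $L_0$ and $\eta\in(0,\frac12)$, depending only on $k$, with the following property. Let $L\ge L_0$, and let the coordinates of $t\in\Z^B$ have mutual distances between $L^{1-\eta}$ and $L$. Then there is a $[k]$-equivalent $t'\in\Z^B$ with $p_{k+1}(t')>p_{k+1}(t)$.
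\end{lemma}

\begin{proof}
Put $l:=k+1$, take $s$ and $\omega$ as in Lemma \ref{le:round} for the set $[l]$, and let $B:=l+ls$ and $\eta:=1/(2l^2)$. The statement is invariant under integer translations, so assume $|t|\le L$. Write $t=(\xi,\tau)$ with $\xi\in\Z^l$. By the real degree principle, $\tau$ is $[l]$-equivalent to a real vector $\tau'$ in which some value $\theta$ occurs at least $s$ times. Since $p_2$ is preserved, $|\tau'|\ll L$. After another translation $|\theta|\le1$, and all coordinates are still $O(L)$.

The vector $b:=p_{[l]}(t)+(0,\dots,0,l!)$ lies in $\Lambda_{[l]}$, because $(0,\dots,0,l!)$ is the $l$-th finite difference of $(T,\dots,T^l)$. In $(\xi,\tau')$ replace $s$ copies of $\theta$ by $Y\omega$, where $Y$ is a large constant multiple of $L^{1-1/l}$. The power sums of the resulting vector are $b_j-L^jc_j$ with $|c|\ll L^{-1/l}$.

We remove this error by moving $\xi$. Let $\Phi(u):=p_{[l]}(\xi/L+u)$ and $\delta:=L^{-\eta}/3$. For $|u|\le\delta$ the coordinates of $\xi/L+u$ are bounded and $\delta$-separated. The formula for the inverse of a Vandermonde matrix gives
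$$|D\Phi(u)^{-1}c|\ll\delta^{1-l}L^{-1/l}\ll\delta L^{-1/(2l)}.$$
For large $L$, Lemma \ref{le:ode} thus yields $b=p_{[l]}(z,Y\omega)$ with $z\in\R^{B-s}$ and $|z|\ll L$, where the last constant does not depend on the choice of $Y$. Lemma \ref{le:round} now gives $t'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $x\in\Z^n$ with $|x|\le H$. We first bound $n$. Any $k+2$ distinct integers $t\in[-H,H]$ satisfy a non-trivial relation $\sum_t\mu_t(1,t,\dots,t^k)=0$, whose coefficients are Vandermonde determinants of absolute value at most $R:=(2H)^{k^2}$. If all of these integers occur more than $R$ times in $x$, add $\mu$ to their multiplicities repeatedly until one of them is at most $R$. So we may assume that at most $k+1$ values occur more than $R$ times. Setting these coordinates aside, we may assume $n\le H^{O(1)}$.

Since $p_2$ is fixed, only finitely many integer vectors are $[k]$-equivalent to $x$. Choose one that maximizes $p_{k+1}$, and let $T$ be the set of its coordinates. The diameter of $T$ is at most $L:=2\sqrt nH\le H^{O(1)}$.

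Let $L'\ge L_0$. By Lemma \ref{le:sep}, a subset of $T$ of diameter at most $L'$ contains no $B$ points with mutual distances at least $L'^{\,1-\eta}$. Cutting it greedily from the left, we split it into at most $B$ parts of diameter at most $L'^{\,1-\eta}$. After enlarging $B$, this also holds for $L'<L_0$. We obtain successively finer partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots$ of $T$, where $\mathcal P_\nu$ has at most $B^\nu$ parts, each of diameter at most $D_\nu:=L^{(1-\eta)^\nu}$. Fix a point $a_P$ in each part $P$.

Among the vectors in $T^n$ equivalent to $x$, choose one whose set $T'$ of coordinates has the least cardinality $N$. By the exchange argument of \cite{ES}, the $2^N$ sums $\sum_{t\in U}(1,t,\dots,t^k)$, $U\subset T'$, are distinct. Indeed, otherwise two disjoint non-empty sets $U,V$ would have the same sum, and we could replace copies of $U$ by copies of $V$ until a value disappears.

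We count these sums one degree at a time. Let $\nu_0\ge\dots\ge\nu_k=0$ and
$$m_i(P,U):=\sum_{t\in U\cap P}(t-a_P)^i.$$
Let $Z_j$ be the number of different arrays $(m_i(P,U))_{0\le i\le j,\,P\in\mathcal P_{\nu_j}}$ as $U$ varies. Then $Z_0\le(N+1)^{B^{\nu_0}}$ and $Z_k=2^N$. Suppose that the array for $j-1$ is known, and let $P\in\mathcal P_{\nu_j}$. The binomial theorem determines $m_i(P,U)$ for $i<j$. It also determines $m_j(P,U)$ up to the sum of the $m_j(P',U)$ over the parts $P'\subset P$ of $\mathcal P_{\nu_{j-1}}$. This sum is an integer of absolute value at most $ND_{\nu_{j-1}}^j$. Hence $Z_j\le Z_{j-1}(3ND_{\nu_{j-1}}^j)^{B^{\nu_j}}$, and
$$N\ll B^{\nu_0}\log(3N)+\sum_{j=1}^kB^{\nu_j}(1-\eta)^{\nu_{j-1}}\log L.$$
Fix an integer $g$ with $B(1-\eta)^g\le\frac12$. For $j<k$ put $\nu_j:=g^{k-1-j}\nu$, where $\nu$ is the largest integer for which $B^{\nu_0}\le\sqrt{\log L}$. Then
$$N\ll\sqrt{\log L}\,\log(3N)+(1-\eta)^\nu\log L.$$
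Since $\nu+1\gg\log\log L$, this gives $N\ll(\log L)^{\beta_k}$ for some $\beta_k<1$.
\end{proof}

\section{Points determined by their power sums}

We call $x\in\Z^n$ \emph{$k$-rigid} if its coordinates are distinct and every integer vector that is $[k]$-equivalent to $x$ is a permutation of $x$. The lower bound in Theorem \ref{thm:main} (3) comes from long rigid vectors.

\begin{thm}\label{thm:rigid}
Let $r\ge2$ and $h\ge1$ be integers with $2r\le k$ and $h(r-1)\le k-3$. For every large integer $\Delta$ there is a $k$-rigid vector $x$ of length $n=r^{hk\Delta}$ with
$$\log|x|\ll n^\gamma\log n,\qquad\text{where}\quad\gamma:=\frac{(h+2)\log 4k}{h\log r}+\frac1k.$$
\end{thm}

The coordinates of $x$ will be the leaves of a tree of clusters. A sum of squares confines any equivalent vector to the subclusters, provided that we know where the subclusters are. We therefore write this information into the digits of the position of each cluster. The power sums can read it from there, in the manner of Kronecker substitution. The following lemma packs the information into a single polynomial.

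\begin{lemma}\label{le:glue}
Let $P_0,\dots,P_{r-1}\in\R[T]$ have degree at most $m$, and let $M\ge1$. There is a $P\in\R[T]$ of degree at most $m+r-1$ such that, for each $i$, all coefficients of $P(iM+T)-P_i(T)$ are within $O_{m,r}(1/M)$ of integers.
\end{lemma}

\begin{proof}
We use induction on $m$, starting from zero polynomials. Let $\theta_i\in[0,1)$ be the fractional part of the coefficient of $T^m$ in $P_i$. By interpolation there is a polynomial $g$ of degree at most $m+r-1$, with bounded coefficients, such that $g^{(m)}(i)=m!\,\theta_i$ for all $i$. Put $Q(T):=M^mg(T/M)$. The coefficient of $T^j$ in $Q(iM+T)$ is $\theta_i$ for $j=m$ and $O(1/M)$ for $j>m$. Apply the induction hypothesis to the parts of degree less than $m$ of the polynomials $P_i(T)-Q(iM+T)$, and add $Q$ to the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
\emph{Step 1: Scales.} Put $D:=k\Delta$, $\sigma:=r^{h\Delta}=n^{1/k}$ and $\Gamma:=(4k)^{h+2}$. For $0\le b\le D$ let
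$$E_b:=(2n+1)^{\sigma\Gamma^b},\qquad G_b:=E_b^{2k}.$$
When a level $b\ge1$ is fixed, we use the intermediate scales
$$M_0:=G_{b-1}^2,\qquad M_{m+1}:=M_m^{4k}\quad(0\le m\le h),$$
so that $M_{h+1}=E_b$. Put $W_b:=nM_h$ for $b\geq1$, and $W_0:=0$. The numbers $E_b$, $G_b$, $M_m$ are powers of $2n+1$, so each divides the larger ones. For large $\Delta$ we have
\begin{equation}\label{eq:size}
n\ge(2r)^{2r},\qquad n>2k,\qquad E_0\ge n^{10},\qquad W_b^k\le E_b^{1/2}.
\end{equation}

We record how digits are read. Consider at most $2n$ signs $\epsilon_i=\pm1$ and integers $z_i,u_i,t_i$ with
$$z_i\equiv G_bu_i+t_i\pmod{G_b^2},\qquad0\le u_i<E_b^{k+1},\qquad|t_i|\le W_b.$$
Then for $0\le j<k$,
\begin{equation}\label{eq:read}
\sum_i\epsilon_iz_i^{j+1}\equiv0\pmod{G_b^2}\quad\Longrightarrow\quad\sum_i\epsilon_iu_it_i^j=0.
\end{equation}
Indeed, $z_i^{j+1}\equiv t_i^{j+1}+(j+1)G_bu_it_i^j$ modulo $G_b^2$. By \eqref{eq:size}, both $\sum\epsilon_it_i^{j+1}$ and $(j+1)\sum\epsilon_iu_it_i^j$ have absolute value less than $E_b^{k+2}\le G_b$. So the first of them vanishes, and then the second.

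\smallskip
\emph{Step 2: The construction.} A \emph{node of level $b$} is a word $v$ of length $D-b$ over the alphabet $\{0,\dots,r-1\}^h$. Its children are the words $v\iota$, where $\iota=(\iota_1,\dots,\iota_h)$ is a letter. We write $\iota\cdot M:=\iota_1M_1+\dots+\iota_hM_h$.

Put $Q_0:=2n+1$ and $Q_{\nu+1}:=G_{\nu\Delta}^2$. Since $\Gamma^\Delta\ge4k\sigma$, the number $Q_\nu^\sigma$ divides $E_{\nu\Delta}$. For $0\le\nu<k$, each node of level $(\nu+1)\Delta$ has $\sigma$ descendants $v$ of level $\nu\Delta$. Give them the \emph{labels} $\ell_v=1,Q_\nu,\dots,Q_\nu^{\sigma-1}$ in some order. All other nodes get the label $0$.

For each node $v$ of level $b$ we define recursively a set $X_v\subset\Z$ and a polynomial $P_v=\sum_{j<k}\lambda_jT^j\in\R[T]$. The \emph{code} of $v$ is then
$$u_v:=\ell_v+\sum_{j<k}\lfloor E_b\{\lambda_j\}\rfloor E_b^{j+1}<E_b^{k+1},$$
where $\{\lambda_j\}$ is the fractional part. We have $u_vE_b^{-j-2}\equiv\lambda_j+O(1/E_b)$ modulo $1$. Hence for all integers $t$ with $|t|\le W_b$,
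\begin{equation}\label{eq:code}
\sum_{j<k}E_b^{-j-2}u_vt^j\equiv P_v(t)+O(E_b^{-1/2})\pmod1.
\end{equation}

On level $0$ let $X_v:=\{0\}$ and $P_v:=0$. On level $b\ge1$ let
$$X_v:=\bigcup_\iota\big(\iota\cdot M+G_{b-1}u_{v\iota}+X_{v\iota}\big).$$
By induction $G_{b-1}u_{v\iota}+X_{v\iota}\subset[0,M_0)$, the union is disjoint, and $X_v\subset[0,rM_h)$. In particular $X_v\subset[0,W_b/\sqrt n]$ on every level.

To define $P_v$, start from the $r^h$ quadratics $M_0^{-3}(T-G_{b-1}u_{v\iota})^2$. Combine them by Lemma \ref{le:glue}, first along $\iota_1$ with $M=M_1$, then along $\iota_2$ with $M=M_2$, and so on. The result $P_v$ has degree at most $2+h(r-1)<k$. At integer arguments of absolute value at most $nM_{m-1}$, the $m$-th application causes an error $O((nM_{m-1})^k/M_m)=O(M_0^{-8})$ modulo $1$. So for all $\iota$ and all integers $t$ with $|t|\le nM_0$,
\begin{equation}\label{eq:phase}
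P_v(\iota\cdot M+t)\equiv M_0^{-3}(t-G_{b-1}u_{v\iota})^2+O(M_0^{-8})\pmod1.
\end{equation}

Finally define \emph{centers}. For the root $o$ let $c_o:=G_Du_o$, and for $v$ of level $b\geq1$ let $c_{v\iota}:=c_v+\iota\cdot M+G_{b-1}u_{v\iota}$. On every level $b$ we then have
\begin{equation}\label{eq:center}
c_v\equiv G_bu_v\pmod{G_b^2},
\end{equation}
and $X:=c_o+X_o$ is the disjoint union of the sets $c_v+X_v$. Let $x$ list the $n$ elements of $X$. Then $\log|x|\le2\log G_D\ll\Gamma^D\sigma\log n=n^\gamma\log n$.

\smallskip
\emph{Step 3: Equivalent vectors have their coordinates in $X$.} Let $y\in\Z^n$ be $[k]$-equivalent to $x$. We show by descending induction on $b$ that each $y_i$ is within $W_b$ of a center of level $b$. For $b=0$ this says that $y_i\in X$. For $b=D$ it follows from $\sum(y_i-c_o)^2=\sum(x_i-c_o)^2\le W_D^2$.

Assume the statement for some $b\ge1$. We claim, for $m=h,\dots,0$, that every coordinate of $y$ can be written as
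\begin{equation}\label{eq:digits}
c_v+\iota_hM_h+\dots+\iota_{m+1}M_{m+1}+t,\qquad|t|\le nM_m,
\end{equation}
with $v$ of level $b$ and digits in $\{0,\dots,r-1\}$. For $m=h$ this is the assumption. By construction, the coordinates of $x$ have this form for every $m$, with $0\le t<rM_m$.

Suppose the claim holds for some $m\ge1$, and denote the remainders for $y$ and $x$ by $t_i$ and $t_i'$. The polynomial $F(T):=\prod_{a=0}^{r-1}(T-aM_m)^2$ has degree at most $k$, so $\sum F(y_i)=\sum F(x_i)$. All terms of \eqref{eq:digits} other than $t$ are divisible by $M_{m+1}$. Thus $\sum F(t_i)\equiv\sum F(t'_i)$ modulo $M_{m+1}$. Both sums lie between $0$ and $n(2nM_m)^k<M_{m+1}$, so they are equal. If $\delta_i$ is the distance from $t_i$ to the nearest root of $F$, it follows that
$$\delta_i^2(M_m/2)^{2r-2}\le F(t_i)\le\sum_lF(t'_l)\le n(rM_{m-1})^2(rM_m)^{2r-2}.$$
By \eqref{eq:size} we get $\delta_i\le nM_{m-1}$, which proves the claim.

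So each coordinate $z$ of $y$ or $x$ has the form $c_v+\iota\cdot M+t$ with $|t|\le nM_0$. Attach to it the number
$$q(z):=(t-G_{b-1}u_{v\iota})^2=(z-c_{v\iota})^2\le4n^2M_0^2.$$
By \eqref{eq:read} and \eqref{eq:center}, for each $j<k$ the sum of $u_v(\iota\cdot M+t)^j$ is the same for $y$ and for $x$. By \eqref{eq:code} and \eqref{eq:phase}, the integer $N:=\sum q(y_i)-\sum q(x_i)$ therefore satisfies
$$N/M_0^3\equiv O(nM_0^{-8})\pmod1.$$
Since $|N|\le4n^3M_0^2\le M_0^3/2$, this forces $N=0$ for large $\Delta$. Hence $q(y_i)\le\sum_lq(x_l)\le W_{b-1}^2$, which is the statement for $b-1$.

\smallskip
\emph{Step 4: The multiplicities.} We prove the following by induction on $\nu\le k$. Let $w$ have level $\nu\Delta$, and let $\mu:X_w\to\Z$ satisfy $\sum|\mu(t)|\le2n$ and $\sum\mu(t)t^j\equiv0$ modulo $Q_\nu$ for $0\le j\le\nu$. Then $\mu=0$.

For $\nu=0$ this holds because $X_w$ is a point and $Q_0>2n$. Now let $w$ have level $(\nu+1)\Delta$, and let $v_i$ be its descendant of level $\nu\Delta$ with label $Q_\nu^i$. Then $X_w$ is the disjoint union of the sets $c_{v_i}-c_w+X_{v_i}$, and $c_w$ is divisible by $Q_{\nu+1}=G_{\nu\Delta}^2$. Let $\mu_i$ be the function on $X_{v_i}$ induced by $\mu$, and put $S_{i,j}:=\sum\mu_i(t)t^j$.

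By \eqref{eq:read} and \eqref{eq:center} we have $\sum_iu_{v_i}S_{i,j}=0$ for $j\le\nu$. The code $u_{v_i}$ is congruent to $Q_\nu^i$ modulo $E_{\nu\Delta}$, so
$$\sum_{i<\sigma}Q_\nu^iS_{i,j}\equiv0\pmod{Q_\nu^\sigma}.$$
If $\mu\ne0$, take the least $i$ with $\mu_i\neq0$. Then $S_{i,j}\equiv0$ modulo $Q_\nu$ for all $j\le\nu$, contradicting the induction hypothesis.

By Step 3, the case $\nu=k$ applies to the difference of the multiplicity functions of $y-c_o$ and $x-c_o$. It shows that $y$ is a permutation of $x$.
\end{proof}

It remains to pass from $[k]$ to $J$. After a large translation, the single power sum $p_k$ contains all lower ones as digits.

\begin{proof}[Proof of Theorem \ref{thm:main} (3)]
In this case $J$ contains an even number $e$ and some $i<e$. The only such subsets of $[3]$ are $\{1,2\}$ and $\{1,2,3\}$, so $k\ge4$. The upper bound follows from Theorem \ref{thm:upper}.

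Let $x\in\Z^n$ be $k$-rigid with $n$ large, and put $Z:=n+|x|$ and $R:=Z^{2k+2}$. Let $y\in\Z^n$ be $J$-equivalent to $R+x$. The polynomial $\phi(T):=iT^e-eT^i+e-i$ has a double root at $1$. By Descartes' rule, $\phi(T)/(T-1)^2$ is positive on $[0,\infty)$. Hence $\phi(T)\ge\phi(|T|)\gg(|T|-1)^2$ on $\R$, and
$$\sum_l(|y_l|-R)^2\ll R^2\sum_l\phi(y_l/R)=R^2\sum_l\phi(1+x_l/R)\ll n|x|^2.$$
Thus $|y_l|=R+z_l$ with $|z|\le Z^2$. If $J$ contains an odd $j$, then all $y_l$ are positive, because $p_j(y)=nR^j+O(Z^3R^{j-1})$. Otherwise $k$ is even. In both cases $p_k(R+z)=p_k(R+x)$, that is,
$$\sum_{j=1}^k\binom kj\big(p_j(z)-p_j(x)\big)R^{k-j}=0.$$
The coefficients of the powers of $R$ are integers of size $O(Z^{2k+1})$, hence of absolute value less than $R$. So they all vanish. By rigidity $z$ is a permutation of $x$, and $\pi(y)=n$. We conclude that $\kappa_J(2R)\ge n$.

The lengths in Theorem \ref{thm:rigid} form a geometric progression, and $\kappa_J$ is monotone. Therefore $\kappa_J(H)\gg(\log H)^\alpha$ for every $\alpha<1/\gamma$. The parameters $(k,r,h)=(4,2,1)$ give $\gamma=49/4$. Since $4$-rigid vectors are $k$-rigid, $\alpha=1/13$ is admissible for all $k\ge4$. For large $k$, the choice $h=\lceil\log k\rceil$ and $r=\lfloor k/(2h)\rfloor$ gives $\gamma=1+O(\log\log k/\log k)$.
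\end{proof}

\section{Failure of the half-degree principle}

A symmetric quartic that is non-negative on $A_2$ is non-negative on $\R^n$. On the lattice, no proper set $A_r$ is a test set for quartics.

\begin{thm}
For every $n\geq 2$ there is an even symmetric polynomial $f\in\Z[X_1,\dots,X_n]$ of degree $4$ that is non-negative on $A_{n-1}\cap\Z^n$ but not on $\Z^n$.
\end{thm}

\begin{proof}
Let $x=(1,2,6,42,\dots)$ be the vector of Lemma \ref{le:syl} for $e=2$. Put $a:=p_2(x)$, $b:=p_4(x)$ and
$$f:=(a+1)^2(p_2-a)^2+b-1-p_4.$$
Then $f(x)=-1$. Let $y\in\Z^n$ and $t:=p_2(y)-a$. If $t\ne0$, then $p_4(y)\le(a+t)^2\le(a+1)^2t^2$, so $f(y)\ge0$. If $t=0$ and $f(y)<0$, then $p_4(y)\ge b$, and Lemma \ref{le:syl} gives $\pi(y)=n$.
\end{proof}

{\bf Open question:}

Theorem \ref{thm:main} (3) determines the exponent of $\log H$ only in the limit $k\to\infty$, and we have not optimized $\alpha_k$ and $\beta_k$. For fixed $J$ in this class, does $\log\kappa_J(H)/\log\log H$ converge, and what is the limit for $J=\{1,2,3,4\}$?

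\end{document}
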